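# The Best Partition for Local Robustness is a Vector Quantizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robustness-based generalization bounds depend on a partition of the data space, which in practice is built from unlabeled inputs. We ask which partition is best. We answer this for the average-sensitivity bound of Than, Phan and Vu, for an arbitrary input distribution on a high-dimensional sphere and an arbitrary classification task in random orientation. Optimizing over all measurable partitions reduces to a vector quantization problem, whose distortion is the noise sensitivity of the loss. The reduction costs an additive $\varepsilon$ and a factor in the number of cells that depends only on $\varepsilon$ and the number of labels. For inputs with i.i.d. coordinates, the optimum is given by Shannon's distortion–rate function, and one partition attains it for all tasks. For uniform inputs, random centroids are asymptotically optimal. We also find the exact limit of the optimized bound for a noisy linear problem. It stays above the Bayes error at every exponential sample size. The main tool is a dimension-free regularity lemma for measures on the sphere.

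**Keywords:** Model robustness, error bound, noise sensitivity, vector quantization

## 1 Introduction

A robustness-based bound cuts the data space into cells. It charges a model for the variation of its loss inside the cells, and for the uncertainty in the cell masses [1, 2]. Than, Phan and Vu [3] replaced the worst-case variation by an average. The resulting bound is tighter, and their estimates of it are non-vacuous on ImageNet.

The partition is left to the user. The analysis of the Bayes classifier in [3] builds it from the region where the classes overlap, which a user does not know. The experiments instead use the Voronoi cells of 10,000 random validation images, with a comment that this choice could be optimized. As Section 4 shows, the differences between those cells lower the bound by only about 0.001. Are random centroids to blame, or would any partition chosen without knowledge of the task do as badly?

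Our contributions are as follows:

- For **every input distribution and every task**, we reduce the choice among all measurable partitions to a choice of centroids. Voronoi cells cut into a few concentric shells are nearly optimal.
- We determine the best value of the whole bound, uncertainty term included, in terms of the same quantization problem.
- For uniform or i.i.d. inputs we solve that problem, and find **one partition that is asymptotically optimal for all tasks**. For uniform inputs the optimal sensitivity with $K$ cells is the noise sensitivity at correlation $\sqrt{1-K^{-2/d}}$, and random centroids attain it.
- We compute the limiting gap between the optimized bound and the Bayes error.

*Roadmap:* Section 2 formulates the question and reviews related work. Section 3 states the results. Section 4 revisits the ImageNet numbers of [3], and Section 5 concludes. Proofs are in the appendices.

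## 2 Backgrounds and related work

*Notations:* $\mathbb S$ is the unit sphere of $\mathbb R^{d+1}$, $d\ge4$, with uniform probability measure $\mu$, and $\|\cdot\|_2$ is the norm of $L^2(\mu)$. The instance set is $\mathcal Z=\mathbb S\times[q]$, with $q\ge2$ labels, and $\ell$ is the 0-1 loss. The expected and empirical losses of a model $h$ are $F(P,h)$ and $F(S,h)$. All sets and functions are Borel. The letter $C$ denotes constants that depend only on $q$.

### 2.1 Robustness-based bounds

Let $\Gamma=\{\mathcal Z_1,\dots,\mathcal Z_K\}$ be a partition of $\mathcal Z$, and let $S$ consist of $n$ i.i.d. samples from $P$. Put $S_i=S\cap\mathcal Z_i$, $n_i=|S_i|$ and $T_S=\{i:n_i>0\}$. Define
$$a_i=\mathbb E[\ell(h,z)\mid z\in\mathcal Z_i],\qquad \bar\epsilon_i(h)=\frac1{n_i}\sum_{s\in S_i}\mathbb E\big[\,|\ell(h,z)-\ell(h,s)|\ \big|\ z\in\mathcal Z_i\big].$$
With $L=\ln(2K/\delta)$ and $a_o=\max_{j\notin T_S}a_j$, the uncertainty terms of [2] are
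$$g_2=(\sqrt2+1)\sqrt{\frac{|T_S|L}n}+\frac{2|T_S|L}n,\qquad g_3=\frac{\sqrt L}n\sum_{i\in T_S}\sqrt{n_i}\,(a_o+\sqrt2a_i)+\frac{2L}n\sum_{i\in T_S}(a_o+a_i).$$

**Theorem 1** ([3]). *For $g=g_2$ or $g=g_3$, with probability at least $1-\delta$,*
$$F(P,h)\le g+F(S,h)+\sum_{i\in T_S}\frac{n_i}n\bar\epsilon_i(h).\tag{1}$$

The worst-case bounds in [2, 3] replace the last sum by larger quantities. Our lower bounds therefore apply to them too.

### 2.2 Choosing a partition without knowing the task

A user who knows the model and the labels can take the two cells "correct" and "incorrect", and the sum in (1) vanishes. The question has content only when this knowledge is missing. We hide it by a rotation.

**Definition 1.** A *task* consists of label probabilities $\eta_y:\mathbb S\to[0,1]$, with $\sum_y\eta_y=1$, and a model $h:\mathbb S\to[q]$. Let $\lambda$ be any input distribution on $\mathbb S$, and let $U$ be a Haar-distributed orthogonal matrix. Under $P_U$, the input $x$ has law $\lambda$ and the label is $y$ with probability $\eta_y(Ux)$. The model is $h_U(x)=h(Ux)$.

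Only the task is rotated, so the inputs may have any structure. If $h$ is the Bayes classifier for $\eta$, then $h_U$ is the Bayes classifier for $P_U$. Every rotation-invariant prior on tasks is a mixture of such ensembles. An example is a teacher network with i.i.d. Gaussian first-layer weights.

The partition may depend on $\lambda$, $\eta$ and $h$, but not on $U$ or $S$. This allows any clustering of any amount of independent unlabeled data, and any splitting of cells by label. With expectations over $U$ and $S\sim P_U^n$, define
$$\mathrm{Sen}(\Gamma)=\mathbb E\sum_{i\in T_S}\frac{n_i}n\bar\epsilon_i(h_U),\qquad \mathrm{Gap}(n)=\inf_\Gamma\ \mathbb E\big[\text{right side of (1)}-F(P_U,h_U)\big].$$

### 2.3 Related work

Than and Phan [4] and Bazinet et al. [5] compare partitions experimentally for a related bound. In [4], K-means on held-out data performs best. We know of no earlier theorem that identifies the best partition for (1).

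The quantity $\mathrm{Sen}$ is an expected Gini impurity. For a *known* task, minimum-impurity partitions are convex in the space of posterior probabilities [6]. That result says nothing about the geometry of the inputs. On the sphere, the rearrangement inequality of Baernstein and Taylor [7] symmetrizes the cell and the function together, while here the function must stay as it is.

The closest work is by Kipnis and Reeves [8]. They show that a random spherical code acts like Gaussian noise on Lipschitz estimators, and Theorem 4(b) is a statement of that kind. Our main contribution is the converse, which covers all partitions, all input distributions and discontinuous tasks. For linear targets and squared error, the link with quantization is classical rate–distortion theory.

Our regularity lemma is related to the Gaussian-mixture behaviour of random projections [9, 10], which concerns functions of a few coordinates. It is also related to decompositions of measures into weakly correlated pieces [11, 12]. The lemma allows arbitrary functions and produces a bounded number of pieces with exact axial symmetry. Its proof uses Maurey's sampling method [13]. The idea of deducing approximate invariance from a small sample comes from Croot and Sisask [14]. Noise sensitivity was introduced in [15], and was studied for randomly rotated functions in [16].

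## 3 Optimal partitions and noise sensitivity

For $t\in[-1,1]$, let $N_tf(c)$ be the average of $f$ over $\{x\in\mathbb S:\langle x,c\rangle=t\}$. Put
$$f_y=\eta_y\cdot\big(\mathbf 1\{h\ne y\},\ \mathbf 1\{h=y\}\big),\qquad \psi(a,b)=\frac{2ab}{a+b},\qquad \psi(0,0)=0.$$
The *noise sensitivity* of the task is
$$\nu(t)=\sum_y\int\psi(N_tf_y)\,d\mu .$$
To interpret it, draw an example with a uniform input. Reveal its label and a random point having inner product $t$ with the input. Then draw a second example from the posterior. The probability that $h$ misclassifies exactly one of the two is $\nu(t)$.

For a finite set $\mathcal C\subset\mathbb S$ of centroids, define
$$\rho_{\mathcal C}(x)=\max_{c\in\mathcal C}|\langle x,c\rangle|,\qquad D(\mathcal C)=\int\nu(\rho_{\mathcal C}(x))\,d\lambda(x),\qquad D^*(K)=\inf_{|\mathcal C|\le K}D(\mathcal C).$$
Thus $D^*$ is the optimal quantization error of $\lambda$ with distortion $\nu$.

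**Definition 2.** The *shell partition* $\Gamma_m(\mathcal C)$ is built in three steps.

1. Form the Voronoi cells of $\pm\mathcal C$.
2. In each cell, choose quantiles $0=t_0\le\dots\le t_m=1$ of $\rho_{\mathcal C}$, so that each open interval $(t_{j-1},t_j)$ carries at most a fraction $1/m$ of the cell's mass. Cut the cell according to these intervals and their endpoints.
3. Split every piece by label.

For $m\ge2$ this gives at most $5qm|\mathcal C|$ cells. The construction does not use the task.

### 3.1 Arbitrary input distributions

**Theorem 2** (Optimal partitions). *Let $m$ be an integer with $2\le m\le\sqrt d$. For every input distribution and every task:*

*(a) every partition $\Gamma$ with $K$ cells satisfies $\mathrm{Sen}(\Gamma)\ge D^*(m^{Cm}K)-C/\sqrt m$;*

*(b) every centroid set $\mathcal C$ satisfies $\mathrm{Sen}(\Gamma_m(\mathcal C))\le D(\mathcal C)+C/\sqrt m$.*

So for $\varepsilon\ge Cd^{-1/4}$, any partition is matched within $\varepsilon$ by a shell partition with $\exp(C\varepsilon^{-2}\ln(2/\varepsilon))$ times as many cells. The factor does not depend on $d$, $K$, $\lambda$ or the task. No smoothness is assumed, and the cells of $\Gamma$ may be disconnected or spread over many scales.

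Part (a) rests on the following lemma, applied inside each cell.

**Lemma 3.1** (Regularity). *Let $2\le m\le\sqrt d$. Let $\lambda$ be a probability measure on $\mathbb S$, and let $f:\mathbb S\to\mathbb R^p$ be bounded with $\|f\|_2\le1$. There is a map $c:\mathbb S\to\mathbb S$ with at most $m^{Cm}$ values such that*
$$\mathbb E_U\Big\|\int f(Ux)\,d\lambda(x)-\int N_{\langle x,c(x)\rangle}f(Uc(x))\,d\lambda(x)\Big\|^2\le\frac Cm .$$

In words, every point can be spun at random about one of boundedly many axes, and a randomly rotated test function will hardly notice.

Next we include the uncertainty term and leave the number of cells free.

**Theorem 3** (The optimized bound). *Let $\delta\le1/4$, $g\in\{g_2,g_3\}$, $2\le m\le\sqrt d$ and $n\ge m^2\ln(2n/\delta)$. Then*
$$D^*(m^{Cm}n)-\frac C{\sqrt m}\ \le\ \mathrm{Gap}(n)\ \le\ D^*\Big(\Big\lfloor\frac n{m^2\ln(2n/\delta)}\Big\rfloor\Big)+\frac C{\sqrt m}.$$

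The slack in the best bound from $n$ samples is therefore the error of quantizing the inputs with about $n$ centroids.

### 3.2 One partition for all tasks

Put $t_K=\sqrt{1-K^{-2/d}}$ and $\varepsilon_d=(\ln d/d)^{1/4}$. In the limits below, $q$ and $\delta\le1/4$ are fixed.

**Theorem 4** (Random centroids are optimal). *Let $\lambda=\mu$. For every task and every $K\ge1$:*

*(a) every partition with at most $e^{\sqrt d}K$ cells has $\mathrm{Sen}(\Gamma)\ge\nu(t_K)-C\varepsilon_d$;*

*(b) the Voronoi partition of $K$ independent random inputs, split by label, has $\mathbb E\,\mathrm{Sen}(\Gamma)\le\nu(t_K)+C\varepsilon_d^2$.*

*Moreover, if $n,d\to\infty$ and $(\ln n)/d\to R\in[0,\infty)$, then $\mathrm{Gap}(n)-\nu(\sqrt{1-e^{-2R}})\to0$ uniformly over tasks.*

No shells are needed here, and the errors are uniform in $K$. For uniform inputs, optimizing the centroids of [3] gains nothing asymptotically. Neither does abandoning Voronoi cells.

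**Theorem 5** (I.i.d. inputs). *Let $\lambda$ be the law of $w/\|w\|$, where the coordinates of $w$ are i.i.d. copies of a fixed variable with finitely many values, all nonzero, and second moment $1$. Let $\Delta(R)$ be its squared-error distortion–rate function, in nats. If $d\to\infty$, $(\ln n)/d\to R\in(0,\infty)$ and $\Delta(R)>0$, then*
$$\mathrm{Gap}(n)-\nu\big(\sqrt{1-\Delta(R)}\big)\to0$$
*uniformly over tasks. The limit is attained by shell partitions of codebooks that are asymptotically optimal for squared error. These do not depend on the task.*

For such inputs, the K-means objective is the right one for every task. For general inputs, random centroids carry a weaker guarantee, analogous to that of Cover and Hart [17].

**Theorem 6.** *Let $2\le m\le\sqrt d$, let $\lambda$ and $\mathcal C$ be arbitrary, and let $\mathcal C'$ consist of $m^2|\mathcal C|$ independent draws from $\lambda$. Then*
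$$\mathbb E\,\mathrm{Sen}(\Gamma_m(\mathcal C'))\le\int\nu\big(\rho_{\mathcal C}(x)^2\big)\,d\lambda(x)+\frac C{\sqrt m}.$$

Since $1-\rho^2\le2(1-\rho)$, random centroids at worst double the squared distance at which the noise is applied.

**Remark 1.** Theorem 4(a,b) extends to learned models. Suppose that the learner is rotation-equivariant and that its loss class has VC dimension $v$. Its output is then $h_0\circ U$ with $h_0$ independent of $U$, so (a) and (b) hold for the population sensitivity, with $\nu$ averaged over $h_0$. The sum in (1) is the empirical mean of $z\mapsto a_{i(z)}+\ell(h,z)(1-2a_{i(z)})$, where $i(z)$ is the cell of $z$. This function is a convex combination of binary functions from a class of VC dimension $O(|\Gamma|+v)$. Hence the empirical and population versions differ by $O(\sqrt{(|\Gamma|+v)/n})$ in expectation.

### 3.3 The Bayes optimal classifier

**Corollary 1.** *Let $\lambda=\mu$, and let the label be $\mathrm{sign}(x_1)$, flipped with probability $\tau\in(0,1/2)$. Let $h$ be the Bayes classifier, whose error is $\tau$. If $n,d\to\infty$ and $(\ln n)/d\to R\in[0,\infty)$, then the smallest expected value of bound (1) converges to*
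$$\tau+4\tau(1-\tau)\,\mathbb E\,\frac{u(1-u)}{\tau(1-u)+(1-\tau)u},\qquad u=\Phi\big(\sqrt{e^{2R}-1}\;\zeta\big),$$
*where $\zeta$ is standard normal and $\Phi$ is its distribution function.*

The limit exceeds $\tau$ for every finite $R$. For $\tau=0.1$ it is $0.28$ at every subexponential sample size, and about $0.242$ at $n=2^{d/2}$. A user who knew $U$ could make the bound converge to $\tau$ with two cells. For this problem, reaching the Bayes error with (1) requires either knowledge of the task or superexponentially many samples.

## 4 Empirical illustration

We run no new experiments. Write $\hat F=F(S,h)$, $\hat a_i=F(S_i,h)$ and $a=\sum_i\frac{n_i}na_i$. For the 0-1 loss, $\bar\epsilon_i=a_i+\hat a_i-2a_i\hat a_i$. The quantity *LocalSen* of [3], which is the right side of (1) without $g$, therefore equals
$$\big(2\hat F+a-2\hat Fa\big)-2\sum_{i\in T_S}\frac{n_i}n(a_i-a)(\hat a_i-\hat F).$$
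The first term is the value obtained when all cells have the same error rates. It can be computed from Table 2 of [3], where $\hat F=\textit{Rob}-1$ and $a=\textit{LocalAvg}$.

| Model | $\hat F$ | $a$ | $2\hat F+a-2\hat Fa$ | Reported *LocalSen* |
|---|---|---|---|---|
| ResNet18 V1 | 0.212 | 0.310 | 0.603 | 0.602 |
| ResNet152 V2 | 0.052 | 0.183 | 0.268 | 0.267 |
| SwinTransformer B | 0.065 | 0.173 | 0.281 | 0.280 |
| VGG19 | 0.161 | 0.282 | 0.513 | 0.512 |
| DenseNet201 | 0.098 | 0.227 | 0.379 | 0.378 |

The differences between the 10,000 cells contribute almost nothing. The same holds in our model for uniform inputs: no partition of the inputs alone into $e^{o(d)}$ cells improves on a single cell by more than $o(1)$ (Appendix B.3). ImageNet does not satisfy our assumptions, so this is an illustration and not a test.

## 5 Conclusion

When the orientation of the task is unknown, choosing a partition for the average-sensitivity bound is a quantization problem, and its distortion is noise sensitivity. This gives the optimal partition and the optimal value of the bound for uniform and i.i.d. inputs.

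The results have limits. The errors are additive and no smaller than order $d^{-1/4}$, and we have not optimized the constants. Apart from Remark 1, the model is independent of the training set. Cells built from pretrained features can use information about the task, and Definition 1 does not cover them. We do not know the best dependence on $m$ in Lemma 3.1, or whether the squaring in Theorem 6 can be avoided.

## Appendix A Proof of the regularity lemma

### A.1 Noise operators

By the Funk–Hecke formula [18], $N_t$ multiplies spherical harmonics of degree $k$ by the Gegenbauer polynomial $G_k(t)$, normalized so that $|G_k|\le G_k(1)=1$.

Let $\xi$ be a coordinate of a uniform unit vector in $\mathbb R^d$. Its density is $\omega(\xi)\propto(1-\xi^2)^{(d-3)/2}$. It satisfies $\mathbb E|\xi|\le d^{-1/2}$ and $\mathbb E(1-\xi^2)^{-1}=\frac{d-2}{d-3}\le2$. Laplace's formula and the product formula read
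$$G_k(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,\xi\big)^k,\qquad G_k(t)G_k(t')=\mathbb E\,G_k\big(tt'+\sqrt{(1-t^2)(1-t'^2)}\,\xi\big).$$

**Lemma A.1.** *Put $\kappa=8/\sqrt d$. For all $k$:*

1. $|G_k(t)-G_k(t')|\le4|\operatorname{artanh}t-\operatorname{artanh}t'|$.
2. $|G_k(t)-G_k(t')|\le8|t-t'|/(1-t^2)$, *and* $|G_k(\cos\theta)-G_k(\cos\theta')|\le8|\theta-\theta'|/\sin\theta$ *for* $\theta,\theta'\in[0,\pi]$.
3. $|G_k(t)G_k(t')-G_k(tt')|\le\kappa$.
4. $G_k(t)\le G_k(t')+3\kappa$ *whenever* $0\le t\le t'\le1$.

*Proof.* Let $z=t+i\sqrt{1-t^2}\,\xi$. Since $\partial_tz=1-\frac t{1-t^2}\,\xi\,\partial_\xi z$,
$$G_k'(t)=\mathbb E[kz^{k-1}]-\frac t{1-t^2}\int_{-1}^1\xi\,\omega(\xi)\,\partial_\xi(z^k)\,d\xi .$$
By the AM–GM inequality,
$$k|z|^{k-1}\le\sum_{j<k}|z|^{2j}\le\frac1{1-|z|^2}=\frac1{(1-t^2)(1-\xi^2)}.$$
So the first term is at most $2/(1-t^2)$ in modulus. In the integral, integrate by parts. Since $\omega(\pm1)=0$, $|z|\le1$ and $\xi\omega'\le0$, its modulus is at most $\int\omega-\int\xi\omega'=2$. Hence $|G_k'(t)|\le4/(1-t^2)$, which gives item 1.

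If $|t-t'|\le(1-t^2)/4$, then $1-u^2\ge(1-t^2)/2$ for all $u$ between $t$ and $t'$, and we integrate the derivative bound. Otherwise the trivial bound $2$ suffices. The angular form follows in the same way, splitting at $|\theta-\theta'|=\frac12\sin\theta$. This gives item 2.

Item 3 follows from the product formula and item 2, because $\sqrt{(1-t^2)(1-t'^2)}\le1-t^2t'^2$.

For item 4, item 3 gives $G_k(t')\ge G_k(\sqrt{t'})^2-\kappa\ge-\kappa$. Writing $t=ut'$, it also gives $G_k(t)\le|G_k(t')|+\kappa\le G_k(t')+3\kappa$. ∎

Let $f^{(k)}$ be the degree-$k$ component of $f$, and put $H(t)=\sum_k\|f^{(k)}\|_2^2\,G_k(t)$. Then $|H|\le1$, and $H$ satisfies item 2. We abbreviate $H(x,x')=H(\langle x,x'\rangle)$, which equals $\mathbb E_U\langle f(Ux),f(Ux')\rangle$. For a finite signed measure $\sigma$, define the seminorm
$$\|\sigma\|_f^2=\mathbb E_U\Big\|\int f(Ux)\,d\sigma(x)\Big\|^2=\iint H(x,x')\,d\sigma(x)\,d\sigma(x').$$
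It is invariant under orthogonal maps. If $\tilde\sigma$ is the image of a positive measure $\sigma$ under a possibly random map $x\mapsto\tilde x$, then
$$\|\sigma-\tilde\sigma\|_f^2=\iint\mathbb E\big[H(x,x')-H(\tilde x,x')-H(x,\tilde x')+H(\tilde x,\tilde x')\big]\,d\sigma\,d\sigma,\tag{2}$$
where the two points are moved independently.

Let $\vartheta(x,x')=\arccos|\langle x,x'\rangle|$ be the angle between the lines through $x$ and $x'$. Item 2 gives the following fact.

(∗) *Moving $x$ and $x'$ through a total angle $\alpha$ changes $H(x,x')$ by at most $13\alpha/\vartheta(x,x')$.*

### A.2 Proof of Lemma 3.1

Let $\tilde x$ be uniform on $\{x':\langle x',c(x)\rangle=\langle x,c(x)\rangle\}$. We must choose $c(\cdot)$ so that $\|\lambda-\tilde\lambda\|_f\le C/\sqrt m$. By the triangle inequality, we may split $\lambda$ into parts and add their costs.

**Step 1: anchors and annuli.** Let $r(x)$ be the least $r\ge0$ with $\lambda\{x':\vartheta(x,x')\le r\}\ge1/m$. Then
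$$\lambda\{x':\vartheta(x,x')<r(x)\}\le1/m.\tag{3}$$
Draw $m^2$ independent anchors $v_j$ from $\lambda$. A given $x$ has no anchor within $\vartheta$-distance $r(x)$ with probability at most $e^{-m}$. We can therefore fix anchors for which the set $E_0$ of such points has mass at most $1/m$. On $E_0$ put $c(x)=v_1$, at cost at most $2/m$.

Assign every other $x$ to the first anchor with $\vartheta(x,v_j)\le r(x)$. This defines sets $E_j$. For $i\ge0$, define the annuli
$$E_{j,i}=\{x\in E_j:2^{-i}<\vartheta(x,v_j)\le2^{1-i}\}.$$
Call $E_{j,i}$ *heavy* if $\lambda(E_{j,i})>\lambda(E_j)/m^2$. There are at most $m^4$ heavy annuli.

**Step 2: light annuli.** On the part of $E_j$ outside the heavy annuli, put $c(x)=v_j$. The points $\pm v_j$ do not move and can be ignored. We apply (2) to the rest.

For a given $x$, the points $x'$ with $\vartheta(x',v_j)/\vartheta(x,v_j)\in[1/m,m]$ lie in at most $2\log_2m+2$ light annuli. Such pairs contribute at most $C\lambda(E_j)^2/m$.

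For any other pair, assume by symmetry that $\vartheta(x',v_j)<\vartheta(x,v_j)/m$. Both $x'$ and $\tilde x'$ then lie within angle $\vartheta(x,v_j)/m$ of one point $v\in\{\pm v_j\}$. Also $\langle\tilde x,v\rangle=\langle x,v\rangle$. By (∗), all four terms in (2) are within $13/m$ of $H(x,v)$.

The cost of this part is thus at most $C\lambda(E_j)/\sqrt m$. The sum over $j$ is at most $C/\sqrt m$.

**Step 3: a sample creates symmetry.** Let $\sigma$ be the restriction of $\lambda$ to the heavy annuli. We may assume its mass $s$ is positive. Draw $X_1,\dots,X_m$ independently from $\sigma/s$, and put $\sigma_m=\frac sm\sum_l\delta_{X_l}$. By independence, $\mathbb E\|\sigma-\sigma_m\|_f^2\le1/m$. Fix a sample for which $\|\sigma-\sigma_m\|_f^2\le1/m$.

Let $V$ be its span and $\Pi$ the orthogonal projection onto $V$. Let $\mathcal M$ average a measure over all orthogonal maps that fix $V$ pointwise. Then $\mathcal M$ does not increase $\|\cdot\|_f$, and $\mathcal M\sigma_m=\sigma_m$. Hence
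$$\|\sigma-\mathcal M\sigma\|_f\le2/\sqrt m.\tag{4}$$

**Step 4: finitely many axes.** For a heavy annulus, $\Pi E_{j,i}$ lies in two balls of $V$ of radius $2^{1-i}$. Since $\dim V\le m$, it is covered by at most $2(5m)^m$ balls of $V$ of radius $2^{-i}/m$. For each ball, choose a unit vector of $V$ whose span contains the centre.

For $x\in E_{j,i}$, let $c(x)$ be the vector of the first ball containing $\Pi x$. Put $\rho=\langle x,c(x)\rangle$. Then
$$\|\Pi x-\rho\,c(x)\|\le2^{-i}/m\le r(x)/m.$$
Let $e$ be the unit vector in the direction of $x-\Pi x$, or a fixed unit vector of $V^\perp$ if $x\in V$. Put $\hat x=\rho\,c(x)+\sqrt{1-\rho^2}\,e$. Because $1-\rho^2=\|x-\Pi x\|^2+\|\Pi x-\rho\,c(x)\|^2$, we have $\|x-\hat x\|\le2r(x)/m$.

Apply (2) to the map $x\mapsto\hat x$. By (3), the pairs with $\vartheta(x,x')<\max\{r(x),r(x')\}$ have mass at most $2/m$. For all other pairs, (∗) bounds the integrand by $C/m$. So the image $\hat\sigma$ satisfies
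$$\|\sigma-\hat\sigma\|_f\le C/\sqrt m.\tag{5}$$

**Step 5: filling out the spheres.** Both $\mathcal M\delta_{\hat x}$ and the law of $\tilde x$ are laws of $\rho\,c(x)+\sqrt{1-\rho^2}\,\theta$. In the first, $\theta$ is a uniform unit vector of $V^\perp$. In the second, it is a uniform unit vector of $c(x)^\perp$.

For independent $\theta,\theta'$, each drawn from either law, $\mathbb E\langle\theta,\theta'\rangle^2\le1/(d+1-m)\le2/d$. The corresponding points have inner product $\rho^2+(1-\rho^2)\langle\theta,\theta'\rangle$. By item 2, the expected value of $H$ there is within $C/\sqrt d\le C/m$ of $H(\rho^2)$. Expanding the square, the two laws are at $\|\cdot\|_f$-distance at most $C/\sqrt m$. Integrating over $x$ gives
$$\|\mathcal M\hat\sigma-\tilde\sigma\|_f\le C/\sqrt m.\tag{6}$$

Finally,
$$\sigma-\tilde\sigma=(\sigma-\mathcal M\sigma)+\mathcal M(\sigma-\hat\sigma)+(\mathcal M\hat\sigma-\tilde\sigma),$$
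and (4)–(6) bound the three terms. The map $c$ has at most $m^2+2m^4(5m)^m\le m^{Cm}$ values. ∎

## Appendix B Proofs for main results

### B.1 General impurities

Let $f:\mathbb S\to[0,\infty)^p$ be bounded with $\|f\|_2\le1$. Let $\Psi:[0,\infty)^p\to\mathbb R$ be concave, positively homogeneous and 2-Lipschitz. The function $\psi$ has these properties. For a finite partition $\mathcal A$ of $\mathbb S$, put
$$I(\mathcal A)=\mathbb E_U\sum_{A\in\mathcal A}\Psi\Big(\int_Af(Ux)\,d\lambda(x)\Big),\qquad\phi(t)=\int\Psi(N_tf)\,d\mu .$$
The function $\phi$ is even. By the Lipschitz property,
$$|\phi(t)-\phi(t')|\le2\|N_tf-N_{t'}f\|_2\le2\sup_k|G_k(t)-G_k(t')|.\tag{7}$$
For $0\le t\le t'\le1$, write $t=ut'$. Item 3 of Lemma A.1 and Jensen's inequality give
$$\phi(t)\ge\int\Psi(N_uN_{t'}f)\,d\mu-2\kappa\ge\phi(t')-2\kappa.\tag{8}$$
Since $\nu$ is a sum of $q$ functions of this form, it satisfies (7) and (8) with constants multiplied by $q$.

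**Lemma B.1.** *Let $2\le m\le\sqrt d$.*

*(a) For every $\mathcal A$ there is $\mathcal C$ with $|\mathcal C|\le m^{Cm}|\mathcal A|$ and $I(\mathcal A)\ge\int\phi(\rho_{\mathcal C})\,d\lambda-C/\sqrt m$.*

*(b) For every $\mathcal C$, the partition $\mathcal A$ from the first two steps of Definition 2 has $I(\mathcal A)\le\int\phi(\rho_{\mathcal C})\,d\lambda+C/\sqrt m$.*

*Proof.* Write $\lambda_A=\lambda(\cdot\mid A)$ for cells of positive mass.

(a) Apply Lemma 3.1 to $\lambda_A$. The Lipschitz property and then concavity give
$$\mathbb E\,\Psi\Big(\int f(Ux)\,d\lambda_A\Big)\ge\int\mathbb E\,\Psi\big(N_{\langle x,c(x)\rangle}f(Uc(x))\big)\,d\lambda_A-\frac C{\sqrt m}=\int\phi(|\langle x,c(x)\rangle|)\,d\lambda_A-\frac C{\sqrt m}.$$
Let $\mathcal C$ collect the axes of all cells. Then $|\langle x,c(x)\rangle|\le\rho_{\mathcal C}(x)$. Apply (8), multiply by $\lambda(A)$ and sum.

(b) Let $A$ be a piece of the Voronoi cell of $c\in\pm\mathcal C$. On it, $\rho_{\mathcal C}(x)=\langle x,c\rangle$. Replace $U$ by $UO$, where $O$ is an independent uniform orthogonal map fixing $c$. This does not change the law of $U$. Jensen's inequality in $O$ gives
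$$\mathbb E\,\Psi\Big(\int f(Ux)\,d\lambda_A\Big)\le\int\Psi\Big(\int N_{\rho_{\mathcal C}(x)}f\;d\lambda_A(x)\Big)\,d\mu .$$
If $\rho_{\mathcal C}$ is constant on $A$, the right side equals $\int\phi(\rho_{\mathcal C})\,d\lambda_A$. If $A$ corresponds to $(t_{j-1},t_j)$, the right side exceeds that value by at most $2\gamma_j$, where
$$\gamma_j=\sup_{t,t'\in[t_{j-1},t_j]}\|N_tf-N_{t'}f\|_2 .$$

Let $\bar G_k(t)=\max_{[0,t]}G_k$. By item 4, $\bar G_k-3\kappa\le G_k\le\bar G_k$ on $[0,1]$. The increments $b_{jk}=\bar G_k(t_j)-\bar G_k(t_{j-1})$ are nonnegative, and $\sum_jb_{jk}\le2$. Hence
$$\sum_j\gamma_j^2\le\sum_k\|f^{(k)}\|_2^2\sum_j(b_{jk}+3\kappa)^2\le8+18m\kappa^2 .$$
Each interval carries at most a fraction $1/m$ of the Voronoi cell. The average excess in that cell is therefore at most $\frac2m\sum_j\gamma_j\le C/\sqrt m$, by Cauchy–Schwarz. ∎

### B.2 Arbitrary inputs

**Proof of Theorem 2.** Write $\mathcal Z_i=\bigcup_yA_{i,y}\times\{y\}$. For each $y$, the sets $A_{i,y}$ form a partition $\mathcal A_y$ of $\mathbb S$. The model $h_U$ is independent of $S$ given $U$, so
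$$\mathrm{Sen}(\Gamma)=\mathbb E\sum_iP_U(\mathcal Z_i)\,2a_i(1-a_i)=\mathbb E\sum_i\psi\Big(\sum_y\int_{A_{i,y}}f_y(Ux)\,d\lambda\Big).\tag{9}$$
Let $I_y$ be the functional $I$ for $f=f_y$ and $\Psi=\psi$. A concave homogeneous function is superadditive. Thus $\mathrm{Sen}(\Gamma)\ge\sum_yI_y(\mathcal A_y)$, with equality when every cell has a single label.

Part (b) now follows from Lemma B.1(b). For part (a), apply Lemma B.1(a) to each label, take the union of the $q$ centroid sets, and use (8). ∎

**Proof of Theorem 3.** Since $\mathbb EF(S,h_U)=\mathbb EF(P_U,h_U)$, we have $\mathrm{Gap}(n)=\inf_\Gamma[\mathbb Eg+\mathrm{Sen}(\Gamma)]$.

*Upper bound.* Use $\Gamma_m(\mathcal C)$ with $|\mathcal C|\le n/(m^2\ln(2n/\delta))$. Its number of cells satisfies $K\ln(2K/\delta)/n\le C/m$. By Cauchy–Schwarz, $g_3\le2g_2$, so $g\le C/\sqrt m$. Apply Theorem 2(b).

*Lower bound.* Fix any $\Gamma$. Since $L\ge\ln8>2$, both choices of $g$ satisfy $g\ge\frac4n\sum_{i\in T_S}a_i$.

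Call a cell *small* if $\sum_y\lambda(A_{i,y})\le1/n$. These sums add up to $q$, so at most $qn$ cells are not small. A small cell has $P_U(\mathcal Z_i)\le1/n$. Given $U$, it therefore belongs to $T_S$ with probability at least $nP_U(\mathcal Z_i)/2$. It follows that
$$\mathbb Eg\ge2\,\mathbb E\sum_{i\text{ small}}P_U(\mathcal Z_i)\,a_i .$$
Merge all small cells into one, obtaining $\Gamma'$. Because $\psi(a,b)\le2a$, the merged cell contributes at most the right side above to (9). Hence
$$\mathbb Eg+\mathrm{Sen}(\Gamma)\ge\mathrm{Sen}(\Gamma'),\qquad|\Gamma'|\le qn+1.\tag{10}$$
Apply Theorem 2(a) to $\Gamma'$. ∎

**Proof of Theorem 6.** Add one more draw from $\lambda$ to $\mathcal C'$. Call one of the resulting points $x$ *isolated* if no other draw $x'$ satisfies
$$\langle x,x'\rangle\ge\rho^2-(1-\rho^2)/m,\qquad\text{where }\rho=\rho_{\mathcal C}(x).$$
Take two isolated points in the Voronoi cell of the same $c\in\pm\mathcal C$. Write them as $\rho c+\sqrt{1-\rho^2}\,\theta$ and $\rho'c+\sqrt{1-\rho'^2}\,\theta'$, with $\rho\le\rho'$ and unit vectors $\theta,\theta'\perp c$. Isolation of the first point forces $\langle\theta,\theta'\rangle<-1/m$.

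At most $m+1$ unit vectors can have this property pairwise, since their sum has nonnegative squared norm. By exchangeability, the added point is isolated with probability at most $2|\mathcal C|(m+1)/(m^2|\mathcal C|)\le3/m$.

If the added point $x$ is not isolated, then $\rho_{\mathcal C'}(x)\ge\max\{0,\rho^2-(1-\rho^2)/m\}$. By (7), (8) and item 2, $\nu(\rho_{\mathcal C'}(x))\le\nu(\rho^2)+C/m$. So $\mathbb ED(\mathcal C')\le\int\nu(\rho_{\mathcal C}^2)\,d\lambda+C/m$. Theorem 2(b) completes the proof. ∎

### B.3 Uniform and i.i.d. inputs

We use the standard cap estimate
$$\frac{s^d}{3\sqrt d}\le\mu\{x:\langle x,c\rangle\ge\sqrt{1-s^2}\}\le\frac{s^d}2,\qquad0\le s\le1.\tag{11}$$
Put $J(b)=\operatorname{arcosh}(e^b)$ for $b\ge0$, so that $\operatorname{artanh}\sqrt{1-s^2}=J(\ln(1/s))$. The function $J$ is increasing and concave, with $J(0)=0$ and $J'(b)=(1-e^{-2b})^{-1/2}\le1+(2b)^{-1/2}$. Therefore
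$$|J(b)-J(b')|\le J(|b-b'|),\qquad J(b)\le b+\sqrt{2b}.\tag{12}$$

**Proof of Theorem 4.** (a) By enlarging $C$, we may assume that $d$ is large. Take $m=\lfloor\sqrt{d/\ln d}\rfloor$. By Theorem 2(a), it suffices to bound $D(\mathcal C)$ from below when $\ln(|\mathcal C|/K)\le C\sqrt{d\ln d}$.

For uniform $x$, put $s=\sqrt{1-\rho_{\mathcal C}(x)^2}$ and $b=\max\{0,\ln(K^{-1/d}/s)\}$. By (11), $\Pr(b>v)\le(|\mathcal C|/K)e^{-dv}$ for $v>0$. Hence $\mathbb Eb\le C\varepsilon_d^2$.

If $b=0$, then $\rho_{\mathcal C}(x)\le t_K$ and we use (8). If $b>0$, we use (7), item 1 and (12). In both cases
$$\nu(\rho_{\mathcal C}(x))\ge\nu(t_K)-C\kappa-CJ(b).$$
By concavity, $\mathbb EJ(b)\le J(\mathbb Eb)\le C\varepsilon_d$, which proves (a).

(b) Let $W_1$ be the Voronoi cell of the first centroid $c_1$. The centroids are uniform, so $U$ can be dropped. Let $\mathsf F$ be the distribution function of a coordinate on $\mathbb S$. Given $c_1$, a point $x$ lies in $W_1$ with probability $\mathsf F(\langle x,c_1\rangle)^{K-1}$.

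The measure $K\mathsf F^{K-1}d\mathsf F$ is the law of the maximum $M$ of $K$ independent variables with law $\mathsf F$. So
$$K\,\mathbb E\Big[\int_{W_1}f\,d\mu\ \Big|\ c_1\Big]=\mathbb E_M\,N_Mf(c_1).$$
Exchangeability of the cells, homogeneity and Jensen's inequality give
$$\mathbb EI\le\int\Psi(\mathbb E_MN_Mf)\,d\mu\le\phi(t_K)+2\,\mathbb E\sup_k|G_k(M)-G_k(t_K)|.$$

Replace $M$ by $M_+=\max\{M,0\}$. When $M<0$, $|M|$ is at most the modulus of the first of the $K$ variables. By item 2, the replacement costs at most $C/\sqrt d$.

Put $b=\ln\big(K^{1/d}\sqrt{1-M_+^2}\big)$. By (11), for $v>0$,
$$\Pr(b<-v)\le e^{-dv},\qquad\Pr(b>v)\le\exp\big(-e^{dv}/(3\sqrt d)\big).$$
Thus $\mathbb E|b|\le C(\ln d)/d$. By item 1 and (12), the remaining error is at most $8J(\mathbb E|b|)\le C\varepsilon_d^2$. Summing over labels proves (b).

For the last claim, the lower bound follows from (10) and (a) with $K=qn+1$. The upper bound follows from (b) with $K=\lfloor n/\ln^2n\rfloor$, for which $g\to0$. In both cases $t_K\to\sqrt{1-e^{-2R}}<1$. By (7) and item 2, $\nu$ is continuous there, uniformly over $d$ and tasks. ∎

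*The claim in Section 4.* For a partition of the inputs alone, (9) equals $I$ with $f=\sum_yf_y$ and $\Psi=\psi$. The proof of (a), starting from Lemma B.1(a), gives $I\ge\phi(t_K)-C\varepsilon_d$. If $K=e^{o(d)}$, then $t_K\to0$. Laplace's formula gives $|G_k(0)|\le d^{-1/2}$ for $k\ge1$. Hence $\phi(t_K)=\psi(\int f\,d\mu)+o(1)$, which is the one-cell value up to $o(1)$.

**Proof of Theorem 5.** We use Shannon's source coding theorem with its strong converse [19, 20]. It states that $\Delta$ is continuous on $(0,\infty)$, and that for every $\gamma>0$ the following hold with probability tending to one:

- suitable codebooks of size $e^{Rd}$ reproduce $w$ with squared error per coordinate at most $\Delta(R)+\gamma$;
- any sequence of codebooks of size at most $e^{Rd+o(d)}$ has squared error per coordinate at least $\Delta(R)-\gamma$.

Take $m=\lfloor\sqrt d\rfloor$ in Theorem 3, so that both arguments of $D^*$ are $e^{Rd+o(d)}$. Put $t^*=\sqrt{1-\Delta(R)}<1$. Note that $\|w\|^2/(d+1)\to1$ in probability.

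*Lower bound.* Fix $t\in(t^*,1)$ and let $|\mathcal C|\le e^{Rd+o(d)}$. On the event $\rho_{\mathcal C}(x)\ge t$, the codebook $\pm t\sqrt{d+1}\,\mathcal C$ has error at most $1-t^2+o_P(1)$. Since $1-t^2<\Delta(R)$, this event has vanishing probability. By (8), $D(\mathcal C)\ge\nu(t)-o(1)$. Let $t\downarrow t^*$, using (7) and item 2.

*Upper bound.* Take good codebooks at a rate $R'<R$, and normalize their nonzero words to obtain $\mathcal C$. The distance from $w$ to the line through a word is at most its distance to the word. So $\rho_{\mathcal C}(x)^2\ge1-\Delta(R')-o_P(1)$. Use (7), (8) and item 2, and let $R'\uparrow R$ slowly with $d$. The resulting shell partitions do not involve the task. ∎

**Proof of Corollary 1.** Put $t=\sqrt{1-e^{-2R}}$ and $u=N_t\mathbf 1\{x_1>0\}$. For the positive label, $N_tf_y=(\tau(1-u),(1-\tau)u)$. The negative label contributes the same amount by symmetry. Hence
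$$\nu(t)=4\tau(1-\tau)\int\frac{u(1-u)}{\tau(1-u)+(1-\tau)u}\,d\mu .$$
Here $u(c)=\Pr\big(tc_1+\sqrt{(1-t^2)(1-c_1^2)}\,\xi>0\big)$, where $c_1$ is the first coordinate of $c$. Both $\sqrt d\,c_1$ and $\sqrt d\,\xi$ are asymptotically standard normal. So $u$ converges in law to $\Phi(t\zeta/\sqrt{1-t^2})$, and $t/\sqrt{1-t^2}=\sqrt{e^{2R}-1}$. The integrand is bounded and continuous in $u$, so Theorem 4 gives the claim. ∎

## References

1. H. Xu, S. Mannor. Robustness and generalization. *Machine Learning* 86, 2012.
2. K. Kawaguchi, Z. Deng, K. Luh, J. Huang. Robustness implies generalization via data-dependent generalization bounds. *ICML*, 2022.
3. K. Than, D. Phan, G. Vu. Gentle local robustness implies generalization. arXiv, December 2024.
4. K. Than, D. Phan. Non-vacuous generalization bounds for deep neural networks without any modification to the trained models. arXiv:2503.07325.
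5. M. Bazinet, V. Zantedeschi, P. Germain. Bound to disagree: generalization bounds via certifiable surrogates. arXiv:2602.23128.
6. D. Burshtein, V. Della Pietra, D. Kanevsky, A. Nádas. Minimum impurity partitions. *Annals of Statistics* 20, 1992.
7. A. Baernstein, B. A. Taylor. Spherical rearrangements, subharmonic functions, and ∗-functions in n-space. *Duke Mathematical Journal* 43, 1976.
8. A. Kipnis, G. Reeves. Gaussian approximation of quantization error for estimation from compressed data. arXiv:2001.03243.
9. P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. *Annals of Statistics* 12, 1984.
10. L. Dümbgen, P. Del Conte-Zerial. On low-dimensional projections of high-dimensional distributions. *IMS Collections* 9, 2013.
11. P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
12. R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. arXiv:1811.11530.
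13. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.
14. E. Croot, O. Sisask. A probabilistic technique for finding almost-periods of convolutions. *Geometric and Functional Analysis* 20, 2010.
15. I. Benjamini, G. Kalai, O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publications Mathématiques de l'IHÉS* 90, 1999.
16. C. Moore, A. Russell. Heat and noise on cubes and spheres: the sensitivity of randomly rotated polynomial threshold functions. arXiv:1408.5425.
17. T. Cover, P. Hart. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory* 13, 1967.
18. K. Atkinson, W. Han. *Spherical Harmonics and Approximations on the Unit Sphere*. Springer, 2012.
19. I. Csiszár, J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.
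20. J. C. Kieffer. Strong converses in source coding relative to a fidelity criterion. *IEEE Transactions on Information Theory* 37, 1991.
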